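# Model checking ATL\* with hierarchical strategy profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking Alternating-time Temporal Logic (ATL and ATL\*) with imperfect information and synchronous perfect recall is undecidable. The main known remedy is to assume that the model orders the agents by their information. We ask what happens when the model is arbitrary and the coalition must maintain such an order itself, on the plays that its strategies allow. If the order must stay fixed, ATL\* is decidable. If an order need only exist infinitely often, ATL is undecidable. If an order must always exist but may change, the two logics separate: ATL\* is undecidable, while ATL is decidable. For coalitions of at most $k+1$ agents, $k\ge1$, ATL is then complete for the fast-growing class $\mathbf F_{\Omega_k}$, where $\Omega_k$ is a tower of $k$ copies of $\omega$. We also prove that if a profile of this last kind enforces an $\omega$-regular objective, then so does a profile with computably bounded memory, which need not be hierarchical. Hence ATL\* with its standard semantics is decidable when all profiles of the coalitions in the formula are of this kind. This strictly extends the case of models with dynamic hierarchical information.

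## 1 Introduction

The logics ATL and ATL\* [1] describe what coalitions of agents can enforce in a multiagent system. When agents observe the system only partially and remember all their observations, model checking is undecidable for both [10, 15]. The classical way around this is to order the agents so that each knows at least as much as the previous one [14, 15, 17].

Berwanger, Mathew and van den Bogaard [8] distinguish three forms of this assumption. A game has *static* hierarchical information if the agents' information sets are always nested in the same order. It has *dynamic* hierarchical information if they are always nested in some order, and *recurring* hierarchical information if they are nested infinitely often on every play. Berthon, Maubert and Murano [4] proved a transfer theorem from games to logic, and deduced that ATL\* is decidable on the first two classes.

These definitions compute information sets over all plays of the model. But once strategies are fixed, as they are in the strategy contexts also studied in [4], many plays become impossible. Agents who have agreed on a joint strategy need not consider them. Even a pipeline, the standard example of a hierarchy, has nested information sets only after its strategies are fixed (Example 6).

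This suggests moving the hierarchy from the model to the strategic quantifier. *Given an arbitrary model, can one decide whether a coalition can enforce a property while keeping its own information hierarchical?*

**Our contribution.** We answer this question for the three forms of hierarchy, with deterministic strategies and synchronous perfect recall.

| Hierarchy required of the profile | ATL | ATL\* |
|---|---|---|
| static | decidable | decidable |
| dynamic | decidable; $\mathbf F_{\Omega_k}$-complete for coalitions of at most $k+1$ agents | undecidable |
| recurring | undecidable | undecidable |

Here $\Omega_1=\omega$ and $\Omega_{k+1}=\omega^{\Omega_k}$. All lower bounds use a fixed formula and one agent outside the coalition. Both undecidability results hold for a coalition of two.

The middle row is the main result. On hierarchical models, each additional agent adds a level to a tower of exponentials. Here each additional agent adds a level to a tower of ordinals, and two agents already give an Ackermann-complete problem. The reason is that an agent can overtake a better-informed one only if exactly one history of the latter remains possible for her. A dynamic hierarchy can thus force a map to be injective, and so it can count.

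We then return to the standard semantics. We prove that a dynamically hierarchical profile enforcing an $\omega$-regular objective can be replaced by a profile with computably bounded memory, possibly losing the hierarchy. The objective need not be observable. This gives a decidable class of ATL\* instances that contains both the models with dynamic hierarchical information and synthesis for pipelines.

**Related work.** The closest work is [8], where steering the play through hierarchical histories is also considered. Since information sets there range over the whole game, those histories form a regular language, and the requirement is an ordinary safety condition. Profiles that meet it are dynamically hierarchical in our sense, but the converse fails. Other decidability results constrain the architecture [12], the nesting of quantifiers [4, 5], or the visibility of actions [3].

Evaluating knowledge on the runs of a fixed protocol is standard [11]. Our *situations* are the epistemic models of Berwanger, Kaiser and Puchala [6], who identify them up to homomorphic equivalence to solve hierarchical games with observable objectives. That identification does not preserve hierarchy, so we use embeddings. The exact complexity bounds rest on results of Balasubramanian and Schmidt [2] on nested counters. Other borrowed ideas are credited where they are used.

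**Outline.** Section 2 collects the results we need on trees and counters. Section 3 defines the three semantics and settles the static and recurring cases. Section 4 treats the dynamic case, Section 5 the standard semantics, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Trees and bad sequences

Unless stated otherwise, trees are finite, rooted, unordered and labelled. The root has depth $0$, and the *height* is the largest depth. We write $T\le T'$ if there is an *embedding* of $T$ into $T'$: an injective map that preserves the root, the parent relation and the labels.

A sequence $T_0,T_1,\dots$ is *bad* if there are no $i<j$ with $T_i\le T_j$. By Higman's lemma, bad sequences of trees of bounded height over finitely many labels are finite.

We use the fast-growing functions $F_\alpha$ and the function classes $\mathcal F_{<\alpha}$ of [18]. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(N))$ for some $p\in\mathcal F_{<\alpha}$. For the ordinals used here, allowing time elementary in $F_\alpha(p(N))$ gives the same class, and suffices to compute this number [18]. The class $\mathbf F_\omega$ is Ackermann.

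We use the length function theorem for nested multisets in the following form.

**Theorem 1 ([2]).** *Fix $k\ge1$ and a primitive recursive function $f$. There is $p\in\mathcal F_{<\Omega_k}$ such that, for all $N$, every bad sequence of trees of height at most $k$, over at most $f(N)$ labels and with $|T_i|\le f(N+i)$, has length at most $F_{\Omega_k}(p(N))$.*

### 2.2 Counter systems

A *nested reset counter system* of order $k$ rewrites trees of height at most $k$ by finitely many rules. A rule applies to a path that starts at the root and carries prescribed labels. It does one of the following:

- it appends a possibly empty path of new nodes to this path;
- it deletes the subtree at a prescribed non-root node of the path;
- it deletes the subtrees at all children of the last node that have a prescribed label.

The new and surviving nodes of the path receive prescribed labels. Steps are monotone: if $C\to D$ and $C\le C'$, then $C'\to D'$ for some $D'\ge D$. The *coverability problem* asks, given a system and trees $C_0,C_f$, whether $C_0\to^*C$ for some $C\ge C_f$.

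**Theorem 2 ([2]).** *For every $k\ge1$, coverability at order $k$ is $\mathbf F_{\Omega_k}$-complete.*

We also use counter machines with increments, decrements and zero tests. We view a configuration as a tree of height at most $1$. The root carries the control state, and there is one child labelled $c$ for each unit in counter $c$. The following is Büchi nonemptiness for machines with incrementing errors.

**Theorem 3 ([9]).** *It is undecidable whether a counter machine admits an infinite sequence $X_1\to Y_1\le X_2\to Y_2\le\cdots$ in which $X_1$ has the initial control state and infinitely many $X_i$ have an accepting one.*

## 3 ATL\* with hierarchical profiles

### 3.1 Definitions

A *concurrent game structure with imperfect information* (CGS) $G$ consists of:

- finite nonempty sets $\mathrm{Ag}$ of agents, $\mathrm{Mov}$ of moves and $V$ of positions;
- a transition function $V\times\mathrm{Mov}^{\mathrm{Ag}}\to V$;
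- a labelling of positions by sets of atomic propositions;
- an equivalence $\sim_a$ on $V$ for each agent $a$.

All of these are part of the input. For a coalition $A\subseteq\mathrm{Ag}$ and $m\in\mathrm{Mov}^A$, let $\mathrm{post}(v,m)$ be the set of positions that can follow $v$ when $A$ plays $m$.

Two words over $V$ are $\sim_a$-equivalent if they have the same length and are equivalent letter by letter. A *strategy* for $a$ is a map $V^+\to\mathrm{Mov}$ that is constant on $\sim_a$-classes. A *profile* $\sigma$ for $A$ gives a strategy to each agent of $A$. Its *outcome* from $v$ is the set of infinite plays from $v$ in which $A$ follows $\sigma$. Their nonempty finite prefixes are the *histories* of $\sigma$, and form the set $\mathrm{Hist}(v,\sigma)$. For a history $\rho$ and $a\in A$, let
$$I_a^\sigma(\rho)=\{\rho'\in\mathrm{Hist}(v,\sigma)\mid\rho'\sim_a\rho\}.$$

**Definition 4.** A history $\rho$ of $\sigma$ is *hierarchical* if the sets $I^\sigma_a(\rho)$, $a\in A$, form a chain under inclusion. From $v$, the profile $\sigma$ is

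- *statically hierarchical* if all its histories are hierarchical, with one common order of the agents;
- *dynamically hierarchical* if all its histories are hierarchical;
- *recurringly hierarchical* if every play of its outcome has infinitely many hierarchical prefixes.

Replacing $A$ by $\mathrm{Ag}$, and $\mathrm{Hist}(v,\sigma)$ by the set of all finite plays from $v$, gives the corresponding properties of models from [8].

Formulas of ATL\* are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi,$$
with the usual abbreviations $\mathsf F$, $\mathsf G$ and weak until $\mathsf W$. We model check closed formulas, in which every temporal operator lies under a strategic quantifier. In ATL, quantifiers and temporal operators occur only in the forms $\langle\!\langle A\rangle\!\rangle\mathsf X\varphi$, $\langle\!\langle A\rangle\!\rangle\varphi\,\mathsf U\,\varphi'$ and $\langle\!\langle A\rangle\!\rangle\varphi\,\mathsf W\,\varphi'$.

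In the standard semantics $\models$ of [4], $\langle\!\langle A\rangle\!\rangle\varphi$ holds at $v$ if some profile for $A$ *enforces* $\varphi$, meaning that all plays of its outcome from $v$ satisfy $\varphi$. The semantics $\models_{\rm stat}$, $\models_{\rm dyn}$ and $\models_{\rm rec}$ require in addition that the profile be statically, dynamically or recurringly hierarchical from $v$. The other clauses are the usual ones.

**Proposition 5.** *On a pointed CGS with static (resp. dynamic, recurring) hierarchical information, $\models$ coincides with $\models_{\rm stat}$ (resp. $\models_{\rm dyn}$, $\models_{\rm rec}$).*

*Proof.* Each property of the model persists when the initial position is moved to a reachable one [4]. Inclusions between information sets survive intersection with $\mathrm{Hist}(v,\sigma)$. So the additional requirement holds for every profile at every reachable position. ∎

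**Example 6.** Agents $0,\dots,n$, with $n\ge2$, each choose a bit in every round. The position records the latest bits, and agent $i\ge1$ observes only the bit of agent $i-1$. Over all plays, agents $1$ and $2$ have incomparable information sets from the first round on. So this pipeline does not even have recurring hierarchical information. Yet every profile for $\{1,\dots,n\}$ is statically hierarchical, because the strategy of agent $i$ computes the observations of agent $i+1$ from her own.

We use two standard reductions. First, the bottom-up algorithm of [4] works for all four semantics: evaluate an innermost formula $\langle\!\langle A\rangle\!\rangle\psi$ at each reachable position, and replace it by a fresh proposition. It therefore suffices to treat $\psi$ in LTL. We assume $A\neq\emptyset$, as the empty coalition gives LTL model checking.

Second, we may take the product of $G$ with a deterministic automaton whose state no agent observes. This changes neither the tree of plays nor indistinguishability.

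### 3.2 Model checking with static and recurring hierarchies

**Theorem 7.** *Model checking ATL\* under $\models_{\rm stat}$ is decidable.*

*Proof.* Try each numbering $A=\{1,\dots,n\}$. We decide whether some profile enforces $\psi$ with $I_1^\sigma(\rho)\supseteq\dots\supseteq I_n^\sigma(\rho)$ at all its histories. Write $[v]_j$ for the $\sim_j$-class of $v$.

Build a CGS $G'$ in which each agent $j\ge2$ accompanies her move with a *prediction* $f_j:V/{\sim_j}\to V/{\sim_{j-1}}$. When the game moves to $v'$, a hidden flag $\mathit{err}$ is raised if $f_j([v']_j)\ne[v']_{j-1}$ for some $j$. Agent $j$ observes $[v']_1,\dots,[v']_j$, and agents outside $A$ observe everything. The observations in $G'$ are nested, so $\langle\!\langle A\rangle\!\rangle(\psi\wedge\mathsf G\neg\mathit{err})$ is decidable in $G'$ under the standard semantics [4]. We show that it holds exactly when the required profile exists.

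Let $\sigma$ be such a profile. After $\rho$, let agent $j$ predict $f_j([v']_j)=[v']_{j-1}$ for every history $\rho'v'$ of $\sigma$ with $\rho'\sim_j\rho$, and choose the other values in a fixed way. This is well defined, since $\sim_j$-equivalent histories of $\sigma$ are $\sim_{j-1}$-equivalent. It depends only on the $\sim_j$-class of $\rho$, and never raises the flag.

Conversely, let $\sigma'$ win in $G'$, and identify its histories with their projections to $G$. We claim that $\sim_j$-equivalent histories of $\sigma'$ are $\sim_i$-equivalent for all $i\le j$. We use induction on their length; there is only one history of length one.

Suppose $\rho v'\sim_j\rho'v''$ with $j\ge2$. By induction, agent $j$ cannot distinguish $\rho$ from $\rho'$ in $G'$, so she makes the same prediction after both. The prediction is correct, hence $v'\sim_{j-1}v''$ and $\rho v'\sim_{j-1}\rho'v''$. Repeating this for $j-1,\dots,2$ proves the claim.

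Thus the moves of agent $j$ on histories of $\sigma'$ depend only on their $\sim_j$-classes. They extend to a profile in $G$ with the same outcome, which is statically hierarchical by the claim. ∎

For recurring hierarchies, it suffices to add a final disclosure to the construction of Pnueli and Rosner [17].

**Theorem 8.** *Under $\models_{\rm rec}$, model checking the ATL formula $\langle\!\langle a,b\rangle\!\rangle\mathsf G\,\mathit{ok}$ on CGSs with three agents is undecidable.*

*Proof.* Take a deterministic Turing machine with a one-way infinite tape. Let $c_i$ be its $i$-th configuration on the empty input, written on $i$ cells, with the state attached to the scanned cell, and followed by $\#$.

The third agent may send a private signal to $a$ in one round $i\ge1$. She then sends a private signal to $b$ in round $i+\delta$, for some $\delta\in\{0,1\}$ of her choice. She makes no other choice. After her signal, each of $a$ and $b$ spells a word, one letter per round, up to the first $\#$. A finite monitor checks the following while the words are spelled.

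- If $i=1$, the word of $a$ is $c_1$.
- If $\delta=0$, the two words agree letter by letter.
- If $\delta=1$, the word of $b$ ends at most two rounds after that of $a$, and is its successor configuration. A halting configuration has no successor.

A violation leads to a sink, the only position where $\mathit{ok}$ fails. If both words end without a violation, $\delta$ is shown to both agents and the game enters a safe sink. Nothing else is observed.

Suppose a profile enforces $\mathsf G\,\mathit{ok}$. Let $\alpha_i$ and $\beta_i$ be the words that $a$ and $b$ spell after a signal in round $i$. Then $\alpha_1=c_1$. If $\alpha_i=c_i$, the choice $(i,1)$ shows that $c_{i+1}$ exists and equals $\beta_{i+1}$. The choice $(i+1,0)$ then gives $\alpha_{i+1}=c_{i+1}$. So the machine never halts.

If the machine never halts, spelling the correct configurations enforces $\mathsf G\,\mathit{ok}$. The information set of $a$ is a singleton throughout the play without signals. On every other play it is a singleton once $\delta$ has been shown. The profile is therefore recurringly hierarchical. ∎

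## 4 Dynamic hierarchies

This section proves the following two theorems.

**Theorem 9.** *Model checking ATL under $\models_{\rm dyn}$ is decidable. For each $k\ge1$, its restriction to coalitions of at most $k+1$ agents is $\mathbf F_{\Omega_k}$-complete. Hardness holds for a fixed formula $\langle\!\langle A\rangle\!\rangle\mathsf Fp$ on CGSs with $k+2$ agents.*

**Theorem 10.** *Under $\models_{\rm dyn}$, model checking the ATL\* formula $\langle\!\langle a,b\rangle\!\rangle(\mathsf Gp\vee\mathsf Fq)$ on CGSs with three agents is undecidable.*

### 4.1 Situations

Fix a CGS and a coalition $A=\{1,\dots,n\}$.

**Definition 11.** A *situation* is a finite nonempty set $S$ of *worlds*, with a map $\mathrm{pos}:S\to V$ and an equivalence $\approx_a$ for each $a\in A$. It is *hierarchical* if the classes $[w]_a$, $a\in A$, form a chain for every world $w$. We write $S\sqsubseteq S'$ if some map $h:S\to S'$ preserves positions and satisfies
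$$w\approx_aw'\iff h(w)\approx_ah(w')\qquad\text{for all }a,w,w'.$$

The *components* of a situation are its connected components for the union of the relations $\approx_a$. A situation fails to be hierarchical exactly when it contains a *fork*: worlds $w,w',w''$ with $w'\in[w]_a\setminus[w]_b$ and $w''\in[w]_b\setminus[w]_a$, for some agents $a,b$.

For hierarchical $S$, let $T(S)$ be the set of pairs $(a,K)$ where $K$ is a class of $\approx_a$. Put $(a,K)$ above $(b,K')$ if $K\supsetneq K'$, or if $K=K'$ and $a<b$.

The $n$ pairs $(a,[w]_a)$ of a world $w$ form a chain. Any pair above one of them contains $w$, and so belongs to this chain. Hence $T(S)$ is a forest whose maximal branches are exactly these chains. If $S$ is connected, $T(S)$ is a tree of height $n-1$, and the class at its root is all of $S$. We label each vertex by its agent, and each leaf $(a,K)$ also by the set $\mathrm{pos}(K)$.

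**Lemma 12.** *If $S,S'$ are connected and hierarchical and $T(S)\le T(S')$, then $S\sqsubseteq S'$.*

*Proof.* Send each world to a world with the same position in the image of its leaf. Two worlds are $\approx_a$-equivalent exactly when their branches share the vertex labelled $a$. An embedding of trees preserves and reflects this property. ∎

A *plan* on $S$ is a family of maps $\tau_a:S\times V^*\to\mathrm{Mov}$, for $a\in A$, such that $\tau_a(w,u)=\tau_a(w',u')$ whenever $w\approx_aw'$ and $u\sim_au'$.

A plan determines situations $S^\tau_0=S,\ S^\tau_1,\dots$ The worlds of $S^\tau_t$ are the pairs $(w,u)$ where $u\in V^t$ can follow $\mathrm{pos}(w)$ when $A$ plays according to $\tau(w,\cdot)$. The position of $(w,u)$ is the last letter of $\mathrm{pos}(w)u$, and the equivalences are taken componentwise.

If $S$ has a single world, at position $v$, then plans amount to profiles from $v$. The worlds of $S^\tau_t$ are then the histories after $t$ rounds.

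### 4.2 Model checking ATL

After a product with a small automaton, each ATL objective takes this form: avoid a set $\mathit{Bad}$ forever, and reach a set $\mathit{Goal}$ that is closed under transitions. For $\mathsf X$ and $\mathsf W$ we take $\mathit{Goal}=V$. Let $N$ be the size of the resulting instance.

Call a situation *good* if it is hierarchical and has no position in $\mathit{Bad}$. Call it *final* if all its positions are in $\mathit{Goal}$. Define two values in $\mathbb N\cup\{\infty\}$:
$$\begin{aligned}
\mathrm{life}(S)&=\sup\{t\mid\text{for some }\tau,\ S^\tau_0,\dots,S^\tau_{t-1}\text{ are good}\},\\
\mathrm{dist}(S)&=\inf\{t\mid\text{for some }\tau,\text{ all }S^\tau_i\text{ are good and }S^\tau_t\text{ is final}\}.
\end{aligned}$$

By König's lemma, if $\mathrm{life}(S)=\infty$ then a single plan makes all $S^\tau_i$ good. Let $S_\iota$ be the one-world situation at the initial position. Again by König's lemma, a dynamically hierarchical profile enforces the objective exactly when $\mathrm{dist}(S_\iota)<\infty$. We decide this by bounding the finite values of $\mathrm{dist}(S_\iota)$ and of $\mathrm{life}$.

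**Lemma 13.**

1. *If $S\sqsubseteq S'$, then $\mathrm{life}(S)\ge\mathrm{life}(S')$ and $\mathrm{dist}(S)\le\mathrm{dist}(S')$.*
2. *The life of a situation is the minimum over its components, and its distance is the maximum.*
3. *Let $g$ be $\mathrm{life}$ or $\mathrm{dist}$. If $g(S)=t+1<\infty$, then $g(S')=t$ for some connected $S'$ with $|S'|\le|V|\,|S|$.*

*Proof.* (1) Let $h$ witness $S\sqsubseteq S'$, and let $\tau'$ be a plan on $S'$. Then $\tau_a(w,u)=\tau'_a(h(w),u)$ is a plan on $S$, and $(w,u)\mapsto(h(w),u)$ witnesses $S^\tau_t\sqsubseteq(S')^{\tau'}_t$. Such a map preserves positions and sends forks to forks. So $S^\tau_t$ is good, or final, whenever $(S')^{\tau'}_t$ is.

(2) Plans on different components can be chosen independently, and worlds descending from different components are never equivalent. Goodness and finality can be checked separately on the descendants of each component, and finality persists over time.

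(3) Take a plan $\tau$ attaining $g(S)$. Its first moves can be followed by any plan on $S^\tau_1$, so optimality gives $g(S^\tau_1)=t$. By (2), some component of $S_1^\tau$ has this value. ∎

Since life decreases along $\sqsubseteq$, we need situations that are small in terms of their life. We obtain them by removing repeated subtrees, as in kernelisation on trees of bounded height [13].

**Lemma 14.** *For each $n$ one can construct a primitive recursive $f$ with the following property. If some connected situation has finite life $t\ge1$, then one with at most $f(N+t)$ worlds does.*

*Proof.* Let $S$ be a smallest connected situation of life $t$. It is hierarchical, so one agent relates all its worlds. Every nonempty proper subset of $S$ is therefore connected. By Lemma 13(1) and minimality, it has life greater than $t$.

Given a plan, let the *colour* of $w$ be the restriction of $(\tau_a(w,\cdot))_{a\in A}$ to words of length less than $t$. The number $c$ of colours is at most $|\mathrm{Mov}|^{n(|V|+1)^t}$.

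A situation has life greater than $t$ exactly when it has a colouring that respects the equivalences and produces no bad position and no fork within $t$ rounds. Any violation is witnessed by at most three worlds. Whether three worlds witness one depends only on their positions, their colours and the equivalences between them. Thus $S$ has no valid colouring, while each of its proper subsets has one.

Two worlds in the same leaf of $T(S)$ have different positions. Otherwise we could remove one, colour the rest, and give it the colour of the other. So a leaf contains at most $|V|$ worlds, and automorphisms of $T(S)$ induce automorphisms of $S$.

Suppose a vertex has more than $2c^s+1$ isomorphic child subtrees, each containing $s$ worlds. Remove one of them and colour the remaining worlds validly. Three of the remaining copies are coloured identically. Colour the removed copy in the same way.

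A triple of worlds that meets the removed copy misses one of those three copies. Exchanging that copy with the removed one preserves colours and moves the triple into the validly coloured part. So $S$ is validly coloured, a contradiction.

Now suppose the subtrees at some depth contain at most $s$ worlds each. They have exponentially many isomorphism types in $s$ and $N$, and each type occurs at most $2c^s+1$ times under one parent. The subtrees one level higher therefore have size elementary in $s$, $c$ and $N$. Iterating $n-1$ times gives $f$. ∎

*Proof of Theorem 9, upper bounds.* Suppose some situation has finite life $\ell\ge1$. By Lemmas 13 and 14, there are connected situations $R_1,\dots,R_\ell$ with $\mathrm{life}(R_t)=t$ and $|R_t|\le f(N+t)$. They are hierarchical. By Lemmas 12 and 13(1), the sequence $T(R_1),\dots,T(R_\ell)$ is bad.

Similarly, suppose $\mathrm{dist}(S_\iota)=d<\infty$. Lemma 13(3) gives connected situations $S_0=S_\iota,S_1,\dots,S_d$ with $\mathrm{dist}(S_i)=d-i$ and $|S_i|\le|V|^i$. These are hierarchical too, and $T(S_0),\dots,T(S_d)$ is bad.

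All these trees have height $n-1$ and use exponentially many labels. After enlarging $f$, both sequences satisfy the size conditions of Theorem 1. Let $L$ bound the lengths of all bad sequences satisfying these conditions. Such a bound is computable from $n$ and $N$ by exhaustive search, because these sequences form a finitely branching tree with no infinite branch.

We claim that $\mathrm{dist}(S_\iota)<\infty$ exactly when some plan on $S_\iota$ makes the situations at times $0,\dots,2L$ good and the one at time $L$ final. If the distance is finite, it is less than $L$, which gives such a plan. Conversely, under such a plan the situation at time $L$ has life greater than $L$, hence infinite life. The plan can then be continued from time $L$ so that all situations are good.

The condition in the claim can be checked in time elementary in $L$ and $N$. This proves decidability. For $n\le k+1$, Theorem 1 lets us take $L=F_{\Omega_k}(p(N))$, which gives membership in $\mathbf F_{\Omega_k}$. ∎

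### 4.3 Lower bounds

Fix $k\ge1$ and a finite label set $Q$. A *block* is a tree of height at most $k$ written in preorder, with one letter per node. The letter gives the depth of the node and two labels from $Q\cup\{\bot\}$. In each coordinate, the nodes not labelled $\bot$ must include the root and be closed under ancestors. A block thus describes a pair $(X,Y)$ of $Q$-labelled trees.

In a concatenation of blocks, the blocks start at the letters of depth $0$. A sequence $(X_1,Y_1)(X_2,Y_2)\cdots$ is *linked* if $Y_i\le X_{i+1}$ for all consecutive blocks.

In the next construction an opponent secretly selects what is to be checked, an idea due to Peterson and Reif [15]. The objective alone forces only a homomorphism from $Y_i$ to $X_{i+1}$. Injectivity comes from the hierarchy.

**Proposition 15.** *Let $A=\{0,\dots,k\}$. From an automaton $\mathcal B$ as below, one can build in elementary time a pointed CGS $(G,v)$ with agents $A\cup\{e\}$ such that:*

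1. *if $\mathcal B$ is a finite automaton accepting only finite sequences of blocks, then it accepts a linked one iff $G,v\models_{\rm dyn}\langle\!\langle A\rangle\!\rangle\mathsf F\,\mathit{win}$;*
2. *if $\mathcal B$ is a Büchi automaton accepting only infinite sequences of blocks, then it accepts a linked one iff $G,v\models_{\rm dyn}\langle\!\langle A\rangle\!\rangle(\mathsf G\,\mathit{idle}\vee\mathsf F\,\mathit{win})$.*

*Proof.* The game has two sinks, $\mathit{win}$ and $\mathit{lose}$. In each round agent $0$ chooses the next transition of a run of $\mathcal B$, and so writes a node. An illegal transition leads to $\mathit{lose}$. In the same round, each agent $j\in\{1,\dots,k\}$ may *point* at that node. A monitor runs through the following phases.

- **Idle.** The proposition $\mathit{idle}$ holds in this phase only. When a root is written, $e$ may *mark* it. Call this root $u_0$, and let $i$ be the index of its block.
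- **Marking.** During block $i$, whenever a child in $Y_i$ of the last marked node is written, $e$ may mark it. This selects a path $u_0,\dots,u_d$, whose labels in $Y_i$ the monitor stores.
- **Checking.** Let $u'_0$ be the root of block $i+1$. For $1\le j\le d$, let $u'_j$ be the first node of that block at which agent $j$ points. The monitor checks that $u'_0,\dots,u'_d$ exist and form a path of $X_{i+1}$ with the stored labels. Failure leads to $\mathit{lose}$. Success is recognised in the round of $u'_d$ and leads to $\mathit{win}$. If $d\ge1$, the game passes on the way through a *test of level $d$*, a position that records a bit chosen by $e$.

Depths are bounded, so the monitor is finite. In case (1), agent $0$ may also stop in an accepting state. This leads to $\mathit{lose}$ during the checking phase, and to $\mathit{win}$ in the other two phases. In case (2), $e$ may also leave the idle phase for a *waiting* phase, in which nothing is marked and the next accepting state leads to $\mathit{win}$. Agent $e$ makes no other choice.

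The agents of $A$ observe only the following:

- the marking of a node of depth $j\ge1$ is shown to agents $j,\dots,k$;
- a test and its level $d$ are shown to all;
- the bit of that test is shown to agent $d-1$ and to agents $d+1,\dots,k$.

*Profiles that enforce the objective.* Consider any such profile. Agent $0$ observes nothing before a test, so she follows one run of $\mathcal B$ in all plays, until a test or a sink is reached. This run is accepting. In case (1) this is forced by the play in which $e$ marks nothing, and in case (2) by the waiting phase. So agent $0$ writes an accepted sequence of blocks.

Fix consecutive blocks $i$ and $i+1$. For a node $u$ of $Y_i$ of depth $d$, consider a play in which $e$ marks exactly the path to $u$. The check must succeed. Put $h_i(u)=u'_d$, a node of $X_{i+1}$ with the label of $u$.

The map $h_i$ preserves the root, and we claim that it preserves parents. Let $\tilde u$ be a child of $u$. The claim is immediate if $d=0$. Otherwise agent $d$ sees the same markings in the plays for $u$ and $\tilde u$, and in neither does she see a test before she has pointed in block $i+1$. So $u'_d$ is the same node in both plays, and $h_i(\tilde u)$ is a child of $h_i(u)$.

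*When such a profile is hierarchical.* All agents distinguish histories with a test from histories without one. On the latter their observations are nested, so these histories are hierarchical.

Let $\rho$ contain a test of level $d$, reached with marked node $u\in Y_i$. Any history that an agent confuses with $\rho$ has a test of the same level in the same round. Such a history is determined by its bit and by its marked node, which lies in $h_i^{-1}(h_i(u))$. Of the marked node, agent $j$ sees exactly the ancestor at depth $\min(j,d)$.

Consequently, the information sets of agents $0,\dots,d-2$ form a decreasing chain and contain those of agents $d-1$ and $d$. The agents above $d$ have information set $\{\rho\}$. It remains to compare agents $d-1$ and $d$.

Agent $d$ considers both bits possible, so $I^\sigma_d(\rho)\not\subseteq I^\sigma_{d-1}(\rho)$. The reverse inclusion holds exactly when no other child of the parent of $u$ has image $h_i(u)$. The profile is therefore dynamically hierarchical iff every $h_i$ is injective on siblings. As $h_i$ preserves the root and parents, this says that $h_i$ is an embedding. So a dynamically hierarchical profile that enforces the objective yields a linked accepted sequence.

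Conversely, take a linked accepted sequence, with embeddings $h_i$. Agent $0$ plays an accepting run. Agent $j\ge1$, having seen $u_j$ marked in block $i$, points only at $h_i(u_j)$, if block $i+1$ exists. She can identify $u_j$ from the round in which it was marked. This profile enforces the objective, and it is dynamically hierarchical by the analysis above. ∎

*Proof of Theorem 9, lower bound.* Take a coverability instance of order $k$. Describe a step $Y\to X$ by a block $(X,Y)$ on the union of the old and new nodes. A finite automaton recognises these blocks. It guesses the rule and its path, checks the prescribed changes, and checks that all other nodes have two equal labels.

Let $\mathcal B$ accept a fixed block for $(C_f,C_f)$, followed by any number of step blocks, followed by a fixed block for $(C_0,C_0)$. Read from right to left, a linked accepted sequence of $m$ blocks has the form
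$$C_0\ge Y_{m-1}\to X_{m-1}\ge\cdots\ge Y_2\to X_2\ge C_f.$$
By monotonicity, such a sequence exists iff $C_f$ is coverable from $C_0$. Proposition 15(1) and Theorem 2 conclude the proof. ∎

*Proof of Theorem 10.* Take $k=1$ and a counter machine. A finite automaton recognises blocks $(X,Y)$ describing its steps $X\to Y$. Such a step changes the root label and adds a leaf, removes a leaf, or requires that no leaf has a given label.

Let $\mathcal B$ accept the infinite sequences of these blocks that start in the initial control state and visit accepting states infinitely often. Its linked sequences are those of Theorem 3. Proposition 15(2) concludes the proof. ∎

## 5 ATL\* with the standard semantics

By Theorem 10, one cannot decide whether a dynamically hierarchical winning profile exists. We now show that when one does exist, a winning profile can still be found within a computable bound.

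**Theorem 16.** *Given a pointed CGS $(G,v)$, a coalition $A$ and an $\omega$-regular objective, one can compute a number $M$ with the following property. If a dynamically hierarchical profile for $A$ enforces the objective from $v$, then so does a profile in which each agent uses at most $M$ memory states. The latter profile need not be hierarchical.*

The proof folds the profile one information rank at a time. Working with ranks instead of agents comes from the shadow players of [8], and folding distributed strategies by retractions appears in [7].

By taking a product, we may assume that the objective is a parity condition on positions. Let $n=|A|$.

**Definition 17.** A *scheme* is a possibly infinite tree, all of whose maximal branches end at depth $n+1$, with an initial leaf $z^0$ and an edge relation $\to$ on its leaves. Each leaf $z$ carries a position $\mathrm{pos}(z)$, with $\mathrm{pos}(z^0)=v$. Each vertex at depths $1,\dots,n$ carries an agent and a move, and each agent occurs once on every branch. We write $z_a$ for the ancestor of $z$ that carries $a$. We require that:

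1. every leaf $z$ is reachable from $z^0$, and the positions of its successors form the set $\mathrm{post}(\mathrm{pos}(z),m)$, where $m_a$ is the move at $z_a$;
2. if $y\to y'$, $z\to z'$, $y_a=z_a$ and $\mathrm{pos}(y')\sim_a\mathrm{pos}(z')$, then $y'_a=z'_a$;
3. every infinite path from $z^0$ satisfies the parity condition.

A scheme defines a winning profile. Agent $a$ uses the vertices that carry $a$ as memory states, starting in $z^0_a$. Condition 2 makes her memory update well defined. By condition 1, each play of the outcome follows a path of the scheme, and by condition 3 it is winning.

For vertices $x,x'$ of depth $j$, write $x\to x'$ if some leaf below $x$ has an edge to a leaf below $x'$. The scheme is *unfolded at depth $j$* if this graph is a tree, rooted at the ancestor of $z^0$.

**Lemma 18.** *A dynamically hierarchical winning profile gives a scheme that is unfolded at depths $1,\dots,n$ and has at most $|V|$ leaves below each vertex of depth $n$.*

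*Proof.* For each length, the histories of that length form a hierarchical situation. Place the forests of all these situations under a new root. Give each vertex $(a,K)$ the move that $a$ plays on $K$. Below each vertex $(a,K)$ of depth $n$, add one leaf for each position in $\mathrm{pos}(K)$.

Each history $\rho$ determines a leaf $z(\rho)$. Put $z^0=z(v)$, and $z(\rho)\to z(\rho v')$ for every history $\rho v'$.

Histories with the same leaf end in the same position and are equivalent for all agents. They therefore have the same extensions, leading to the same leaves. So the paths of the scheme are the plays of the outcome, which gives conditions 1 and 3. Condition 2 follows from the definition of $\sim_a$ on histories.

Edges increase the length of histories, so the ancestors of $z^0$ at depths $1,\dots,n$ have no predecessors. Suppose $\rho v'$ and $\rho'v''$ have the same vertex at depth $j$. They are then equivalent for the $j$ agents on the branch down to that vertex, and so are $\rho$ and $\rho'$. The branches of $\rho$ and $\rho'$ thus share $j$ vertices besides the root, and hence share their vertex at depth $j$. So predecessors at depth $j$ are unique. ∎

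**Lemma 19.** *Let $1\le j\le n$. Suppose a scheme is unfolded at depths $1,\dots,j$ and has at most $s$ leaves below each vertex of depth $j$. Then some scheme is unfolded at depths $1,\dots,j-1$ and has at most $s'$ leaves below each vertex of depth $j-1$, where $s'$ is computable from $s$ and the game.*

*Proof.* Number the leaves below each vertex of depth $j$ injectively, with numbers from $\{1,\dots,s\}$. Let $x^0$ be the ancestor of $z^0$ at depth $j$. For any other vertex $x'$ of that depth, let $R(x')$ be the set of triples
$$(\text{number of }z,\ \text{number of }z',\ \text{priority of }\mathrm{pos}(z'))$$
where $z\to z'$ and $z'$ is below $x'$. All these leaves $z$ lie below the unique predecessor of $x'$.

A *thread* of an infinite word over such sets picks one triple from each letter. The first triple starts at the number of $z^0$, and each later one starts where the previous one ends. By determinisation [16], we can build a deterministic parity automaton $\mathcal D$ accepting the words all of whose threads satisfy the parity condition. Its size is bounded computably in $s$ and the number of priorities.

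Let $q(x)$ be the state that $\mathcal D$ reaches on the letters $R(\cdot)$ along the path from $x^0$ to $x$. Along an infinite path from $x^0$, every thread describes a path of the scheme from $z^0$. So the states $q(x)$ along it form an accepting run.

The *type* of a vertex $x$ of depth $j$ consists of its parent, the state $q(x)$, and the isomorphism class of its subtree, including all labels and numbers. The children of one parent have a computably bounded number of types.

Consider the following parity game. From a type, Eve chooses a vertex $x$ of that type. Adam chooses an edge $x\to x'$, and the game continues from the type of $x'$. The priority of a type is that of its state of $\mathcal D$.

Eve wins from the type of $x^0$: she chooses $x^0$ first, and then always the vertex that Adam has just chosen. Parity games with finitely many priorities are positionally determined on arbitrary graphs [19]. So she also wins by always choosing one fixed *representative* of each type.

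Let $r$ fix the vertices of depth less than $j$, and map each subtree at depth $j$ isomorphically onto the subtree of its representative. Define a new scheme on the image of $r$. Its initial leaf is $r(z^0)$. For each leaf $z$ below a representative, replace every edge $z\to z'$ by an edge from $z$ to $r(z')$. Keep only the reachable leaves and their ancestors.

The map $r$ preserves labels, and $r(z')_a=r(z'_a)$. Hence conditions 1 and 2 still hold. At depths $1,\dots,j-1$, the initial vertices are unchanged and every new edge is an old edge. So the scheme is still unfolded there. Each vertex of depth $j-1$ keeps at most one child of each type, which gives $s'$.

It remains to check condition 3. Take a new path $z_0z_1\cdots$ from $r(z^0)$. There are old edges $z_t\to z'_{t+1}$ with $z_{t+1}=r(z'_{t+1})$. Let $x_t$ and $x'_{t+1}$ be the ancestors of $z_t$ and $z'_{t+1}$ at depth $j$.

Then $x_t\to x'_{t+1}$ in the old scheme, and $x_{t+1}$ represents the type of $x'_{t+1}$. This is a play that follows Eve's positional strategy, so $q(x_0)q(x_1)\cdots$ satisfies the acceptance condition of $\mathcal D$. Since $q(x_0)=q(x^0)$ and $q(x_{t+1})=q(x'_{t+1})$, it is the run of $\mathcal D$ on $R(x'_1)R(x'_2)\cdots$. As $r$ preserves numbers and positions, our path gives a thread of this word. It therefore satisfies the parity condition. ∎

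*Proof of Theorem 16.* Start from Lemma 18, and apply Lemma 19 for $j=n,\dots,1$. The final scheme has at most $M$ leaves, for a number $M$ computable from the game. Each agent then has at most $M$ memory states. ∎

The bounded profile cannot be required to be hierarchical. One can decide whether a given finite-memory profile is dynamically hierarchical, by applying the test of [8] to its product with the game. Such a strengthening would thus contradict Theorem 10.

Call an instance $(\varphi,G,v)$ *outcome-hierarchical* if, for each coalition $A$ occurring in $\varphi$, every profile for $A$ is dynamically hierarchical from $v$.

**Theorem 20.** *Model checking ATL\* under the standard semantics is decidable on outcome-hierarchical instances.*

*Proof.* As in the transfer theorem of [4], we first show that the assumption persists at reachable positions. Let $v_0\dots v_t$ be a play from $v$ to $v'$, and let $\sigma'$ be a profile for a coalition $A$ of $\varphi$. Define $\sigma$ as follows. For $t$ rounds, each agent plays her part of fixed joint moves that produce this play, whatever she observes. She then follows $\sigma'$, ignoring the first $t$ positions.

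The map $\rho\mapsto v_0\dots v_{t-1}\rho$ sends $\mathrm{Hist}(v',\sigma')$ into $\mathrm{Hist}(v,\sigma)$. It preserves and reflects each $\sim_a$, so a fork for $\sigma'$ would give a fork for $\sigma$. Hence $\sigma'$ is dynamically hierarchical from $v'$.

By Theorem 16, a formula $\langle\!\langle A\rangle\!\rangle\psi$ with $\psi$ in LTL holds at $v'$ iff a profile with at most $M$ memory states per agent enforces $\psi$. There are finitely many such profiles, and each can be tested by LTL model checking. Adding fresh propositions does not affect the assumption, so the bottom-up algorithm applies. ∎

Every instance on a model with dynamic hierarchical information is outcome-hierarchical, by the proof of Proposition 5. Example 6 shows that the inclusion is strict.

**Remark 21.** Whether an instance is outcome-hierarchical can be decided in polynomial space. Guess, round by round, three plays together with the coalition's moves. Require each agent to move identically in any two of them for as long as she cannot distinguish them. Such moves extend to a profile, so it suffices to test whether the three plays can form a fork. Only their current positions and the current equivalences between them need to be stored.

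## 6 Conclusion

As assumptions on the model, static and dynamic hierarchical information both make ATL\* decidable. As requirements on a profile they differ sharply. A static hierarchy can be certified by local predictions. A dynamic one can enforce embeddings between trees whose height grows with the coalition, which places ATL at level $\mathbf F_{\Omega_k}$ and makes ATL\* undecidable. Dynamically hierarchical winning profiles can nevertheless be replaced by profiles of bounded memory, and this enlarges the decidable class for the standard semantics.

Our results concern logics without strategy context. With contexts, an outer strategy could create or destroy the hierarchy of an inner coalition. We leave open which nestings of quantifiers remain decidable in that setting.
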